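# Sharp Bounds on Bayes Errors in Arbitrary Norms for Regression with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Opper and Vivarelli bounded the mean square error of Gaussian process regression from below by replacing the posterior precision with its average over the inputs. For a correct prior, Gaussian noise and i.i.d. inputs, we show that this replacement bounds the whole distribution of the error, in every seminorm and at every sample size. For bounded kernels we then decide when it is tight. It is asymptotically exact for all input distributions and all seminorms if and only if the best uniform rank $k$ approximation of the process leaves a variance $o(1/\ln k)$. This includes every process with continuous paths on a compact metric space. At finite sample size we find the worst ratio between error and bound up to universal constants, unless the kernel is nearly of rank one.

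## 1 Introduction

Much of the theory of learning curves for Gaussian processes starts from one approximation: the random inputs are replaced by their distribution. This gives the equivalent kernel [2] and the eigenvalue formula of Opper and Vivarelli [1]. They proved that the formula is a lower bound on the mean square error, expected it to become exact for large samples, and conjectured that little more is possible without detailed assumptions.

The mean square error is now fairly well understood. Refined approximations are given in [3], and a limit with growing noise is treated in [4]. For bounded kernels the formula is correct up to a factor of one plus the signal to noise ratio [5]. These results concern a trace, and do not determine the maximal error or the probability that the target lies in a band. For such quantities one uses matrix concentration inequalities [6, 7]. These require the largest posterior variance to be small compared with an inverse logarithm of the effective dimension, which is usually ensured by assumptions linking the kernel to the input distribution (see e.g. [8]). For a general bounded kernel they just miss the Bayesian case of fixed noise.

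Here we treat all seminorms and all input distributions together. We show that the approximation is always optimistic (Theorems 1 and 2), find how optimistic it can be (Theorem 4), and characterize the bounded kernels for which it always becomes exact (Theorem 5). No assumption on eigenfunctions is made. There are two tools. The first is a concavity lemma, which we derive from a theorem of Cordero-Erausquin, Fradelizi and Maurey [9]. The second is a strengthening of Rudelson's inequality [6], in which each vector pays only for the longer vectors that precede it.

## 2 Gaussian process regression

We observe $y_i=\theta(x_i)+\text{noise}$ at inputs $x_1,\dots,x_n\in\mathcal X$. The noise is independent and Gaussian, with variance $\sigma^2>0$. The target is drawn from the prior

$$\theta(x)=w^\top\varphi(x),\qquad C(x,x')=\varphi(x)^\top\varphi(x'),$$

where $w$ is a sequence of independent standard Gaussians and $\varphi:\mathcal X\to\ell^2$ is measurable. The posterior of $w$ is Gaussian with covariance $G=P^{-1}$, where

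$$P=I+\sigma^{-2}\sum_{i=1}^n\varphi(x_i)\varphi(x_i)^\top. \tag{1}$$

Random inputs are taken independent of $w$ and of the noise. They have a common marginal distribution $p$ with $\int C(x,x)\,dp<\infty$, and $\langle\dots\rangle$ denotes the average over them. We put

$$\bar P=\langle P\rangle=I+n\sigma^{-2}T,\qquad T=\int\varphi\varphi^\top dp,\qquad \bar G=\bar P^{-1}. \tag{2}$$

The nonzero eigenvalues $\lambda_k$ of $T$ are those of the kernel with weight $p$. We write $|\cdot|$ for the norm of $\ell^2$ and $\preceq$ for the order of quadratic forms. The letters $c,K$ denote positive universal constants, which may change from line to line.

## 3 Bayes errors in general norms

By a *seminorm* we mean an expression

$$\|\theta\|=\sup_j|a_j^\top w| \tag{3}$$

with countably many $a_j\in\ell^2$. Examples are the supremum of a continuous path, $L^q$ norms under any test distribution, and norms of derivatives.

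Let $e_P$ be the centred Gaussian field whose coefficients have covariance $P^{-1}$, and let $\bar e=e_{\bar P}$. Given the data, the error $\theta-\hat\theta$ of the posterior mean is distributed as $e_P$.

Anderson's inequality [10] says that a shift cannot increase the centred Gaussian measure of a symmetric convex set. Hence no estimator has a stochastically smaller error than $\hat\theta$. It also follows that $\|e_P\|$ decreases stochastically when $P$ increases.

The generalization error and its approximation are

$$\varepsilon_g=\langle\mathbb E\|e_P\|^2\rangle,\qquad \varepsilon_b=\mathbb E\|\bar e\|^2. \tag{4}$$

Whenever we form their ratio, we assume $0<\mathbb E\|\theta\|^2<\infty$. For the norm of $L^2(p)$ we recover the bound of [1],

$$\varepsilon_b^{(2)}=\sum_k\frac{\sigma^2\lambda_k}{\sigma^2+n\lambda_k}. \tag{5}$$

## 4 Bounds for dependent and for fixed inputs

The Peierls inequality used in [1] applies to traces. We replace it by the following lemma, which is proved in the appendix.

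**Lemma 1** *Let $A\subset\mathbb R^d$ be a symmetric convex set with nonempty interior. For positive definite $P$, let $F(P)$ be the probability of $A$ under $N(0,P^{-1})$. Then*

*(a) $\ln F$ is concave;*

*(b) $F$ is concave along every line whose direction has rank at most two.*

**Theorem 1** *Let the inputs have marginal $p$ and arbitrary dependence. For every seminorm and all $t,r>0$,*

$$\big\langle\ln\Pr(\|e_P\|\le t\mid x^n)\big\rangle\le\ln\Pr(\|\bar e\|\le t),\qquad \langle\mathbb E\|e_P\|^r\rangle\ge\mathbb E\|\bar e\|^r. \tag{6}$$

*Proof.* By monotone convergence we may assume that (3) has finitely many terms, not all zero. We may also work in finite dimension. Indeed, project $\varphi$ onto increasing finite dimensional subspaces which contain the $a_j$ and exhaust $\ell^2$. Then $P$ and $\bar P$ converge in operator norm, so the quantities in (6) converge. Since $P\succeq I$, bounded convergence applies to the averages.

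The first inequality is now Lemma 1(a) with Jensen's inequality. For the second, let $q_\alpha(P)$ be the $\alpha$-quantile of $\|e_P\|$. By Lemma 1(a), the sets $\{P:q_\alpha(P)\le t\}$ are convex. Thus $q_\alpha^{-2}$ is positive, quasiconcave and homogeneous of degree one, and therefore concave. It follows that $q_\alpha^r$ is convex. So is $\mathbb E\|e_P\|^r=\int_0^1q_\alpha^r\,d\alpha$, and Jensen's inequality applies again. ∎

Kiefer's symmetrization argument [11] turns this into a bound for individual training sets.

**Corollary 1** *Let a compact group act continuously and transitively on a compact metric space $\mathcal X$, leaving the kernel and the seminorm invariant. Let $p$ be the invariant distribution. Then every fixed set of $n$ inputs satisfies $\Pr(\|\theta-\hat\theta\|\le t)\le\Pr(\|\bar e\|\le t)$ for all $t>0$. The same holds for adaptively chosen inputs.*

*Proof.* Move all inputs by one Haar distributed group element. The law of the error norm is unchanged, and each input now has marginal $p$. Apply (6). For adaptive inputs the posterior is still given by (1), so the bound holds conditionally on the data. ∎

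## 5 Bounds for independent inputs

For independent inputs the logarithm in (6) can be removed, and no symmetry is needed.

**Theorem 2** *For i.i.d. inputs, every $n$, every seminorm and every $t>0$,*

$$\Pr(\|\theta-\hat\theta\|\le t)\le\Pr(\|\bar e\|\le t), \tag{7}$$

*where the left side is averaged over the target, the noise and the inputs.*

*Proof.* As before we work in finite dimension. It suffices to prove

$$\langle F(P_0+\xi\xi^\top)\rangle\le F(P_0+\langle\xi\xi^\top\rangle) \tag{8}$$

for a fixed $P_0\succ0$ and a square integrable random vector $\xi$. By independence, the terms of (1) can then be replaced by their means one at a time.

Since $F$ is bounded and continuous, we may assume that $\xi$ takes finitely many values $\xi_j$, with probabilities $\pi_j$. Put $g(\pi)=F(P_0+\sum_j\pi_j\xi_j\xi_j^\top)$. We use the merging step of pipage rounding [12]. Choose two atoms of positive mass, say 1 and 2. Let $\pi'$ put their combined mass on the first, and let $\pi''$ put it on the second. The segment between these has a direction of rank at most two, so Lemma 1(b) gives

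$$g(\pi)\ge\frac{\pi_1\,g(\pi')+\pi_2\,g(\pi'')}{\pi_1+\pi_2}.$$

Induction on the number of atoms yields $g(\pi)\ge\sum_j\pi_jF(P_0+\xi_j\xi_j^\top)$, which is (8). ∎

A closed symmetric convex set in a separable Banach space is a countable intersection of symmetric slabs. So (7) bounds the Bayes risk for every nonnegative loss whose sublevel sets are of this kind.

Independence cannot be dropped. Let $\varphi(0)=0$ and let $\varphi(1),\varphi(2),\varphi(3)$ be orthonormal. With equal probabilities, take the inputs to be $(0,0,0)$ or a random permutation of $(1,2,3)$. Then $P$ is a random multiple $mI$ of the identity in $\mathbb R^3$. The probability of a small ball is asymptotically proportional to the strictly convex function $m^{3/2}$, and (7) fails.

## 6 Tightness at finite sample size

From now on the inputs are i.i.d., and the kernel is bounded and not identically zero. We define

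$$\rho_k=\inf_{\dim E\le k}\ \sup_x\ \operatorname{dist}(\varphi(x),E)^2,\qquad \kappa_n=\max_{1\le k\le n}\rho_k\ln(k+2). \tag{9}$$

The number $\rho_k$ is a squared Kolmogorov width. It is the largest variance of $\theta(x)$ that remains after the best $k$ exact linear measurements, and $\rho_0=\sup_xC(x,x)$. These numbers do not depend on $p$. Uniform low rank approximations were used in [13] to bound the largest entropic error.

We measure the accuracy of (2) by

$$\Delta=\|\bar G^{1/2}P\bar G^{1/2}-I\|_{\rm op},\qquad \Theta=\min\{t:G\preceq t\bar G\}.$$

For $\Delta<1$ we have $(1+\Delta)^{-1}\bar G\preceq G\preceq(1-\Delta)^{-1}\bar G$. By Theorem 1 and Anderson's inequality, every seminorm satisfies

$$1\le\varepsilon_g/\varepsilon_b\le\langle\Theta\rangle. \tag{10}$$

Our second lemma is also proved in the appendix.

**Lemma 2** *Let $u_1,\dots,u_n$ be vectors with $\sum_iu_iu_i^\top\preceq I$, ordered so that $\ell_i=|u_i|^2$ is nonincreasing. Put*

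$$\beta=\max_k\ \ell_k\ln(e+\ell_1+\dots+\ell_k).$$

*For independent random signs $\epsilon_i$, we have $\mathbb E\|\sum_i\epsilon_iu_iu_i^\top\|_{\rm op}\le K\sqrt\beta$.*

The intrinsic dimension form of Rudelson's inequality [6, 7] has $\ell_1\ln(e+\ell_1+\dots+\ell_n)$ in place of $\beta$. Logarithmic weights like ours are known for matrices with independent entries [14].

**Theorem 3** *Let $\bar v$ be the essential supremum of $\varphi(x)^\top\bar G\varphi(x)$ under $p$, and put*

$$\eta=\sigma^{-2}\max_{0\le k\le n}\min(\rho_k,\bar v)\ln(k+2),\qquad s=\frac{\rho_0+\kappa_n}{\sigma^2}\ \ge\eta.$$

*For all $q\ge1$ and $\tau\ge1$,*

$$\langle\Delta^q\rangle^{1/q}\le K(\sqrt{q\eta}+q\eta),\qquad \Pr(\Theta>2\tau)\le e^{1-c\tau/s}. \tag{11}$$

*Proof.* Put $\xi_i=\sigma^{-1}\bar G^{1/2}\varphi(x_i)$. Then $\Delta=\|\sum_i(\xi_i\xi_i^\top-\langle\xi_i\xi_i^\top\rangle)\|_{\rm op}$ and $\sum_i\langle\xi_i\xi_i^\top\rangle\preceq I$. Lemma 2 therefore applies to the nonzero vectors $u_i=\xi_i/\sqrt{1+\Delta}$, after reordering.

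To bound $\beta$, let

$$\tilde\rho_m=\frac{\min(\rho_m,\bar v)}{\sigma^2(1+\Delta)}.$$

The operator $\bar G^{1/2}$ is a contraction. So, up to an arbitrarily small slack, all $u_i$ lie within squared distance $\tilde\rho_m$ of one subspace of dimension at most $m$. Their projections onto it have total squared length at most $m$. Hence

$$L_k:=\ell_1+\dots+\ell_k\le m+k\tilde\rho_m.$$

Choose $m=\lceil L_k/2\rceil-1$, which lies between $0$ and $n$. Then $\ell_k\le L_k/k\le2\tilde\rho_m$ and $L_k\le2m+2$. This gives $\beta\le6\eta/(1+\Delta)$.

We use two standard facts [15]. Symmetrization bounds the $L^q$ norm of a centred sum of independent terms by twice that of the sum with random signs. Kahane's inequality bounds the $L^q$ norm over the signs by $K\sqrt q$ times the $L^1$ norm. With $X=\langle\Delta^q\rangle^{1/q}<\infty$, they give

$$X\le K\sqrt{q\eta}\,\langle(1+\Delta)^{q/2}\rangle^{1/q}\le K\sqrt{q\eta(1+X)}.$$

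Solving for $X$ proves the first claim.

For the second, let $P_\tau,\bar P_\tau,\Delta_\tau$ refer to the same inputs with noise variance $\tau\sigma^2$. If $\Delta_\tau\le\frac12$, then

$$P\succeq P_\tau\succeq\tfrac12\bar P_\tau\succeq\bar P/(2\tau),$$

so $\Theta\le2\tau$. At this noise level $\eta\le s/\tau$. Markov's inequality with $q=c\tau/s$ gives $\Pr(\Delta_\tau>\frac12)\le e^{-q}$ when $q\ge1$. For $q<1$ the claim is trivial. ∎

For the converse we need points which cannot be predicted from each other.

**Lemma 3** *Let $E$ be a subspace, let $\dim E+m-1\le k$, and suppose $\rho_k>0$. There are $m$ points $z_i$ such that each $\varphi(z_i)$ has squared distance at least $\rho_k/2$ from the span of $E$ and the other $\varphi(z_l)$.*

*Proof.* Consider the Gram determinant of the projections of $m$ feature vectors onto $E^\perp$. Its supremum is finite and positive. Choose points which attain at least half of it. As a function of $z_i$, the determinant is proportional to the squared distance in question, whose supremum is at least $\rho_k$. ∎

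**Theorem 4** *For every bounded kernel, every $n\ge1$ and every $\sigma^2>0$,*

$$c\Big(1+\frac{\kappa_n}{\sigma^2}\Big)\le\sup_{p,\ \|\cdot\|}\frac{\varepsilon_g}{\varepsilon_b}\le K\Big(1+\frac{\rho_0+\kappa_n}{\sigma^2}\Big). \tag{12}$$

The two sides have the same order unless $\rho_1\ll\rho_0$, that is, unless the kernel is nearly of rank one. For instance, $\rho_0\le4\rho_1$ if the prior variance is constant and some correlation has modulus at most $\frac12$.

*Proof.* The upper bound follows from (10) by integrating the tail in (11). For the lower bound, the ratio is at least one, so it suffices to fix $1\le k\le n$ with $\rho_k>0$ and to reach the order $\rho_k\ln(k+2)/\sigma^2$.

Put $m=\lfloor\sqrt k\rfloor$ and $\mu=\frac14\ln(m+1)$, so that $m\mu\le n/4$. Take $z_0,\dots,z_m$ from Lemma 3 with $E=0$. Give mass $\mu/n$ to each of $z_1,\dots,z_m$ and the rest to $z_0$. Use the seminorm $\max_{1\le i\le m}|\theta(z_i)|$.

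Since $\bar P\succeq I+\mu\sigma^{-2}\varphi(z_i)\varphi(z_i)^\top$, each $\bar e(z_i)$ has variance at most $\sigma^2/\mu$. Thus

$$\varepsilon_b\le K\frac{\sigma^2}{\mu}\ln(m+1)\le K\sigma^2.$$

Let $U$ count the points among $z_1,\dots,z_m$ which are never sampled. Then $\langle U\rangle\ge me^{-2\mu}=m/\sqrt{m+1}$. The events counted are negatively correlated, so $\operatorname{Var}U\le\langle U\rangle$. By the Paley–Zygmund inequality, $U>\langle U\rangle/2$ with probability at least $\frac1{10}$.

For an unsampled $z_i$, choose a unit vector $h_i$ orthogonal to all other $\varphi(z_l)$, with $(h_i^\top\varphi(z_i))^2\ge\rho_k/2$. Then $Ph_i=h_i$, so $G\succeq h_ih_i^\top$. The errors at the unsampled points, together with the zero variable, are therefore at mutual mean square distance at least $\rho_k/2$.

Sudakov's minoration [15] states that $M$ centred, jointly Gaussian variables at mutual mean square distance at least $b$ have expected maximum at least $c\sqrt{b\ln M}$. Hence

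$$\varepsilon_g\ge c\rho_k\langle\ln(U+1)\rangle\ge c\rho_k\ln(k+2).\qquad∎$$

The same numbers solve a distribution free problem of Vapnik–Chervonenkis type. Let $r_n(p)$ be the input average of the largest $\int f^2dp$ among the functions $f=h^\top\varphi$ with $|h|\le1$ which vanish at all inputs.

**Corollary 2** *For every bounded kernel, $c\kappa_n/n\le\sup_pr_n(p)\le K(\rho_0+\kappa_n)/n$.*

*Proof.* For such an $f$ we have $n\sigma^{-2}\int f^2dp\le h^\top\bar Ph\le\Theta\,h^\top Ph\le\Theta$. Choose $\sigma^2=\rho_0+\kappa_n$, so that $\langle\Theta\rangle\le K$. For the lower bound take $h=h_i$ above, for which $\int f^2dp\ge\mu\rho_k/(2n)$. ∎

## 7 Asymptotic exactness

We now fix the kernel and the noise, and let $n\to\infty$.

**Theorem 5** *For a bounded kernel, fixed $\sigma^2>0$ and i.i.d. inputs, the following are equivalent.*

*(i) $\rho_k\ln k\to0$.*

*(ii) For every $p$, $\Delta\to0$ in probability.*

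*(iii) For every $p$ and every seminorm with $0<\mathbb E\|\theta\|^2<\infty$, $\varepsilon_g/\varepsilon_b\to1$.*

*(iv) The bound (5) satisfies $\sup_p\varepsilon_b^{(2)}=o(1/\ln n)$.*

*When they hold, the convergence in (iii) is uniform over seminorms.*

*Proof that (i) and (iv) are equivalent.* The eigenvalues after the $k$ largest sum to at most $\rho_k$. So $\varepsilon_b^{(2)}\le k\sigma^2/n+\rho_k$, and we take $k=\lfloor\sqrt n\rfloor$.

Conversely, suppose $\rho_n>0$ and let $p$ be uniform on $n+1$ points from Lemma 3. With $h_i$ as above,

$$\varphi(z_i)^\top\bar G\varphi(z_i)\ge\frac{(h_i^\top\varphi(z_i))^2}{h_i^\top\bar Ph_i}\ge\frac{\sigma^2\rho_n}{2\sigma^2+\rho_n}.$$

The average of the left side over $i$ is $\varepsilon_b^{(2)}$.

*Proof that (i) implies (ii) and (iii).* The set $\varphi(\mathcal X)$ is bounded and $\rho_k\to0$, so it is relatively compact. For $p$-almost every $x$, the vector $\varphi(x)$ is orthogonal to $\ker T$. On $(\ker T)^\perp$ the contractions $\bar G$ tend to zero strongly, and hence uniformly on compact sets. Thus $\bar v\to0$. For every $k_0$,

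$$\sigma^2\eta\le\bar v\ln(k_0+2)+\sup_{k>k_0}\rho_k\ln(k+2).$$

So $\eta\to0$, and (11) gives (ii). In particular $\Theta\to1$ in probability. Since $\kappa_n$ is bounded, the tail bound in (11) makes $\Theta$ uniformly integrable. Therefore $\langle\Theta\rangle\to1$, and (10) gives (iii) uniformly.

*Proof that (ii) and (iii) fail without (i).* Suppose $\rho_k\ln k\ge a>0$ for infinitely many $k$. Put $\gamma=a/(8\sigma^2+a)$ and $\delta=\gamma^2/10$. We construct one distribution and one seminorm such that, for infinitely many $n$,

$$\varepsilon_g>(1+\delta)\varepsilon_b\qquad\text{and}\qquad\Pr(\Theta>1+\delta)>\tfrac12. \tag{13}$$

**Step 1: nearly independent points.** Let a finite set $B_0\subset\mathcal X$ be given, and let $k$ be large with $\rho_k\ge a/\ln k$. Apply Lemma 3 with $E=\operatorname{span}\varphi(B_0)$ to get $k'=k-|B_0|$ points. Starting from $B=B_0$, let $\psi_i$ denote the component of $\varphi(z_i)$ orthogonal to $\operatorname{span}\varphi(B)$.

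Whenever a remaining point has $\sum_l(\psi_i^\top\psi_l)^2>2\rho_0|\psi_i|^2$, move it into $B$ and update the $\psi_l$. Each move lowers $\sum_l|\psi_l|^2\le k'\rho_0$ by more than $2\rho_0$. So at least $k'/2$ points remain at the end, and they satisfy

$$b_i:=|\psi_i|^2\ge\frac a{2\ln k},\qquad\sum_l(\psi_i^\top\psi_l)^2\le2\rho_0^2.$$

For a random subset of $m=\lceil k^{1/4}\rceil$ of these points, the squared off-diagonal entries of the Gram matrix have expected sum $O(k^{-1/2})$. We can therefore select $m$ points whose Gram matrix $\Gamma$ lies between $(1\pm o(1))\operatorname{diag}(b_i)$ as $k\to\infty$.

**Step 2: an idealized experiment.** Put $\mu=\ln m$, so that $\mu b_i\ge a/8$. Suppose that $\theta$ is known exactly on $B$ and that $z_i$ is observed $N_i$ times, where the $N_i$ are independent Poisson variables of mean $\mu$. The variables $\psi_i^\top w$ then have posterior covariance

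$$(\Gamma^{-1}+\sigma^{-2}\operatorname{diag}N_i)^{-1}.$$

The approximation replaces $N_i$ by $\mu$. We use the seminorm

$$\|\theta\|_*=\max_{i\le m}\,(1/b_i+\mu/\sigma^2)^{1/2}\,|\psi_i^\top w|.$$

Replacing $\Gamma$ by its diagonal changes all errors by a factor $1+o(1)$. Hence $\varepsilon_b=(2+o(1))\ln m$.

Let $u=\gamma/2$. By Stirling's formula, $\Pr(N_i\le(1-u)\mu)=m^{-h+o(1)}$, where $h=u+(1-u)\ln(1-u)<u^2$. With probability tending to one, at least $m^{1-u^2}$ points are undersampled in this way. In the diagonal model, each of the corresponding weighted errors has variance at least

$$\frac{1/b_i+\mu/\sigma^2}{1/b_i+(1-u)\mu/\sigma^2}\ge1+u\gamma=1+\frac{\gamma^2}2.$$

It follows that

$$\varepsilon_g\ge(2-o(1))\Big(1-\frac{\gamma^2}4\Big)\Big(1+\frac{\gamma^2}2\Big)\ln m\ge(2-o(1))\Big(1+\frac{\gamma^2}8\Big)\ln m.$$

Fix $k$ so large that $\varepsilon_g>(1+\delta)\varepsilon_b$ and that, with probability above $\frac12$, the posterior variance of some $\psi_i^\top w$ exceeds $1+\delta$ times its approximation.

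**Step 3: one distribution and one seminorm.** Start with a point mass $p_0$ and the zero seminorm. Suppose that $p_{j-1}$ has finite support $B_0$, and that $\|\cdot\|_{j-1}$ is defined by finitely many vectors in $\operatorname{span}\varphi(B_0)$. Carry out Steps 1 and 2. For a small $\zeta_j>0$, let $p'$ be the mixture of $p_{j-1}$ with weight $1-\zeta_j$ and the uniform distribution on $B$ with weight $\zeta_j$. Put

$$p_j=\Big(1-\frac{m\mu}n\Big)p'+\frac\mu n\sum_{i\le m}\delta_{z_i},\qquad\|\cdot\|_j=\max(\|\cdot\|_{j-1},\ \zeta_j\|\cdot\|_*).$$

As $n\to\infty$, the numbers of observations at the points of $B$ tend to infinity, and those at the $z_i$ tend to independent Poisson variables. All covariances involved are finite dimensional and bounded. So the errors converge to those of Step 2, where $\|\cdot\|_{j-1}$ contributes nothing. Thus (13) holds for $p_j$ and $\|\cdot\|_j$ at some $n=n_j>n_{j-1}$ with $m\mu/n_j\le\zeta_j$.

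At a fixed $n_j$, the strict inequalities (13) survive small changes of $p_j$ in total variation. They also survive taking the maximum with a seminorm of small prior second moment, because $G,\bar G\preceq I$. We choose the $\zeta_j$ successively so small that all later changes stay within these tolerances and are summable. Then $p=\lim p_j$ and $\|\cdot\|=\sup_j\|\cdot\|_j$ satisfy $\mathbb E\|\theta\|^2<\infty$, and (13) holds at every $n_j$. ∎

**Corollary 3** *If $\theta$ has continuous paths on a compact metric space, then (i)–(iv) hold. If in addition the symmetry assumptions of Corollary 1 hold, the error $\varepsilon_g$ of i.i.d. uniform inputs is asymptotically equal to the smallest error of any fixed or adaptive design.*

*Proof.* Let $N(r)$ be the number of balls of radius $r$ needed to cover $\varphi(\mathcal X)$. For a continuous process on a compact metric space, Sudakov's theorem gives $r^2\ln N(r)\to0$ as $r\to0$ [15, Section 3.3]. The span of the centres shows that $\rho_{N(r)}\le r^2$, which gives (i). The last claim follows from (iii) and Corollary 1. ∎

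## 8 Examples

For the RBF kernel on all of $\mathbb R^d$, the vector $\varphi(x)$ tends weakly to zero at infinity, so $\rho_k=1$ for every $k$. The worst ratio in (12) is then of order $1+\ln(n+2)/\sigma^2$, and asymptotic exactness fails for some input distribution. On a compact domain it holds for every input distribution.

The results also give exact learning curves for the maximal error. Take a stationary kernel on the $d$-dimensional torus with Fourier coefficients $\lambda_\omega\asymp(1+|\omega|)^{-\alpha}$, where $\alpha>d$. This includes the periodic Matérn kernels. For i.i.d. uniform inputs, and equally for the best adaptive design,

$$\mathbb E\sup_x|\theta(x)-\hat\theta(x)|^2\sim\frac{2d}\alpha\,\ln n\,\sum_\omega\frac{\sigma^2\lambda_\omega}{\sigma^2+n\lambda_\omega}. \tag{14}$$

By Corollary 3 it suffices to check this for the stationary field $\bar e$, whose spectrum is given by the terms of the sum. Put $h=n^{-1/\alpha}$ and let $R$ be the correlation function of $\bar e$. Summing over the spectrum gives

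$$1-R(x)=O\big((|x|/h)^\vartheta\big)\quad\text{for }0<\vartheta<\min(2,\alpha-d),\qquad\int R^2dx=O(h^d).$$

By the first estimate and Dudley's bound, the normalized field has bounded expected supremum on each cube of side $h$. Gaussian concentration and a union bound over the cubes give the upper bound $(2+o(1))\ln h^{-d}$ for its expected squared supremum.

By the second estimate, for any fixed $u>0$ a greedy choice yields order $h^{-d}$ points with correlations at most $u$. The Sudakov–Fernique comparison gives the lower bound $(2-o(1))(1-u)\ln h^{-d}$. Letting $u\to0$ proves (14). These Gaussian inequalities can be found in [15].

## 9 Discussion

For continuous processes on compact metric spaces, the expectation of [1] holds for the entire posterior covariance, however irregular the input distribution is. The examples behind Theorems 4 and 5 show what goes wrong otherwise. There are many nearly independent locations, and chance leaves some of them undersampled.

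All Bayes error results assume a correct Gaussian prior and Gaussian noise. The convergence in Theorem 5(ii) is not uniform in $p$ when $\rho_1>0$, as the construction in Theorem 4 shows. When condition (i) fails, particular input distributions may still give exactness. Theorem 3 provides the sufficient condition $\eta\to0$ for $\Delta\to0$, but we do not characterize these distributions.

## 10 Appendix: Proofs of Lemmas 1 and 2

**Lemma 1.** Consider the line $P+tH$ with $H$ symmetric. A linear change of variables reduces to $P=I$ and preserves the rank of $H$. Let $z$ be a standard Gaussian vector conditioned on $A$, and put $S=I-\mathbb Ezz^\top\preceq I$. For $f(t)=\ln F(I+tH)$, differentiation gives

$$f'(0)=\tfrac12\operatorname{Tr}HS,\qquad f''(0)=-\tfrac12\operatorname{Tr}H^2+\tfrac14\operatorname{Var}(z^\top Hz).$$

By Anderson's inequality $f'(0)\ge0$ whenever $H\succeq0$, so $S\succeq0$.

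The theorem of [9] states that the standard Gaussian measure of $e^{tH}A$ is log-concave in $t$. The second derivative at zero gives $\operatorname{Var}(z^\top Hz)\le2\,\mathbb Ez^\top H^2z$. Therefore

$$f''(0)\le-\tfrac12\operatorname{Tr}H^2S\le0,$$

which proves (a).

Now let $H$ have rank at most two. In its eigenbasis, the Cauchy–Schwarz inequality gives

$$(\operatorname{Tr}HS)^2\le\Big(\sum_{i:H_{ii}\ne0}S_{ii}\Big)\operatorname{Tr}H^2S\le2\operatorname{Tr}H^2S.$$

So $f''(0)+f'(0)^2\le0$, which proves (b). ∎

**Lemma 2.** We work in the span of the $u_k$. For $j\ge0$, let $J_j$ contain the indices with

$$2^j\le\ln(e+\ell_1+\dots+\ell_k)<2^{j+1}.$$

Put $m_j=\exp(2^{j+1})$ and $M_j=\sum_{k\in J_j}u_ku_k^\top$. Then $\operatorname{Tr}M_j\le m_j$, and $\ell_k\le\beta2^{-j}$ on $J_j$.

Let $Q_j$ project onto the eigenvectors of $M_j$ with eigenvalue above $m_j^{-2}$. Its rank is at most $m_j^3$. For $k\in J_j$ write $u_k=v_k+r_k$ with $v_k=Q_ju_k$. Then

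$$\sum_k\epsilon_ku_ku_k^\top=Y+\sum_j(Y_j+Q_jY_j^\top),\qquad Y=\sum_k\epsilon_kv_kv_k^\top,\quad Y_j=\sum_{k\in J_j}\epsilon_kr_ku_k^\top.$$

We first bound the remainders. With indices running over $J_j$,

$$Y_j^\top Y_j=\sum_k|r_k|^2u_ku_k^\top+\sum_{k\ne l}\epsilon_k\epsilon_l(r_k^\top r_l)\,u_ku_l^\top.$$

The first sum has norm at most $\beta2^{-j}$. The second has expected squared Hilbert–Schmidt norm at most

$$2\beta^2\sum_{k,l}(r_k^\top r_l)^2=2\beta^2\operatorname{Tr}\big[((I-Q_j)M_j)^2\big]\le2\beta^2/m_j.$$

Hence

$$\sum_j\mathbb E\|Y_j\|_{\rm op}\le\sqrt\beta\sum_j\big(2^{-j}+\sqrt{2/m_j}\big)^{1/2}\le K\sqrt\beta.$$

In $Y$ all scales must be treated together. We restrict to the sum of the ranges of the $Q_j$ and define

$$W=\sum_jm_j^{-4}Q_j,\qquad\Omega=-\ln W.$$

Since $\operatorname{Tr}W\le\sum_jm_j^{-1}<e^{-1}$, we have $\Omega\succeq I$ and $\operatorname{Tr}e^{-\Omega}\le1$. The logarithm is operator monotone. Applying this to $W+tI\succeq m_j^{-4}Q_j+tI$ and letting $t\downarrow0$, we get

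$$v_k^\top\Omega v_k\le4\ln m_j\,|v_k|^2\le8\beta\qquad(k\in J_j). \tag{15}$$

Also $\sum_kv_kv_k^\top=\sum_jQ_jM_j\preceq I$.

Put $X_k=\beta^{-1/2}\Omega^{1/2}v_kv_k^\top\Omega^{1/2}$. By (15),

$$\sum_k\ln\mathbb Ee^{\epsilon_kX_k}=\sum_k\ln\cosh X_k\preceq\tfrac12\sum_kX_k^2\preceq4\Omega.$$

Lieb's concavity theorem implies $\mathbb E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}\exp(H+\ln\mathbb Ee^X)$ for a fixed symmetric $H$ and a random symmetric $X$ [7]. We apply it to the signs one after another and use the monotonicity of the trace exponential. This gives

$$\mathbb E\operatorname{Tr}\exp\big(\Omega^{1/2}(\beta^{-1/2}Y-5I)\,\Omega^{1/2}\big)\le\operatorname{Tr}e^{-\Omega}\le1.$$

Suppose $\beta^{-1/2}Y$ has an eigenvalue of at least $5+y$, with $y\ge0$. Since $\Omega\succeq I$, the matrix in the exponent then has an eigenvalue of at least $y$. By Markov's inequality this has probability at most $e^{-y}$. The same holds for $-Y$, so $\mathbb E\|Y\|_{\rm op}\le7\sqrt\beta$. ∎

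## References

[1] M. Opper and F. Vivarelli, General Bounds on Bayes Errors for Regression with Gaussian Processes, in *Advances in Neural Information Processing Systems 11*, MIT Press (1999).

[2] P. Sollich and C. K. I. Williams, Using the Equivalent Kernel to Understand Gaussian Process Regression, in *Advances in Neural Information Processing Systems 17*, MIT Press (2005).

[3] P. Sollich and A. Halees, Learning Curves for Gaussian Process Regression: Approximations and Bounds, Neural Computation 14, 1393 (2002).

[4] L. Le Gratiet and J. Garnier, Asymptotic Analysis of the Learning Curve for Gaussian Process Regression, Machine Learning 98, 407 (2015).

[5] J. Mourtada and L. Rosasco, An Elementary Analysis of Ridge Regression with Random Design, Comptes Rendus Mathématique 360, 1055 (2022).

[6] M. Rudelson, Random Vectors in the Isotropic Position, J. Funct. Anal. 164, 60 (1999).

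[7] J. A. Tropp, An Introduction to Matrix Concentration Inequalities, Foundations and Trends in Machine Learning 8, 1 (2015).

[8] S. Fischer and I. Steinwart, Sobolev Norm Learning Rates for Regularized Least-Squares Algorithms, J. Mach. Learn. Res. 21 (2020).

[9] D. Cordero-Erausquin, M. Fradelizi and B. Maurey, The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems, J. Funct. Anal. 214, 410 (2004).

[10] T. W. Anderson, The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities, Proc. Amer. Math. Soc. 6, 170 (1955).

[11] J. Kiefer, Construction and Optimality of Generalized Youden Designs, in *A Survey of Statistical Design and Linear Models*, North-Holland (1975).

[12] N. J. A. Harvey and N. Olver, Pipage Rounding, Pessimistic Estimators and Matrix Concentration, in *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2014).

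[13] D. Janz, A. Akhavan and A. B. Tsybakov, Maximum Effective Dimension and Information Gain, arXiv:2608.24450 (2026).

[14] R. Latała, R. van Handel and P. Youssef, The Dimension-Free Structure of Nonhomogeneous Random Matrices, Invent. Math. 214, 1031 (2018).

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer (1991).
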